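# SAMPLE-PATH STABILITY OF STOCHASTIC OPTIMIZATION PROBLEMS – REDUCTION TO ONE SCALAR TRANSFORMATION OF I.I.D. DATA

Claude

*Autonomous unpublished manuscript*

A theorem of Lachout gives consistency of ε-optimal solutions when the objective is stable under $\mathcal F$-weak convergence and the empirical measures converge $\mathcal F$-weakly almost surely. We ask what is gained by taking the class $\mathcal F$ large. For i.i.d. data in a separable metric space, on their canonical probability space, nothing is gained: stability under any such $\mathcal F$ implies stability under Wasserstein convergence of the law of one integrable function of the observation. The same holds for dependent data whose predictive densities converge in Cesàro mean in $L^1$ to that of the true law, provided the functions in $\mathcal F$ are bounded or the densities are bounded away from zero and infinity.

The solutions of such a problem therefore converge outer almost surely for every stationary ergodic sequence with the true marginal. If the functions in $\mathcal F$ are bounded, the outer error probabilities for i.i.d. data decay exponentially. Neither the objective nor the solutions need be measurable. We also exhibit a consistent M-estimator in linear regression to which the theorem applies for no choice of $\mathcal F$.

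*Keywords:* sample-path optimization, $\mathcal F$-weak convergence, outer almost sure convergence, one-sided bracketing

*AMS Subject Classification:* 90C15, 90C31, 60B10, 62F12

## 1. INTRODUCTION

The stability theorem of Lachout [9] has a deterministic and a probabilistic hypothesis. The objective must behave well along every $\mathcal F$-weakly convergent sequence of estimated measures, and the observed sequence must converge $\mathcal F$-weakly outside one null set. The class $\mathcal F$ is arbitrary. Enlarging it weakens the first hypothesis and strengthens the second. Taking empirical measures as the estimates, we ask which problems can be handled by the best choice of $\mathcal F$.

Uncountable classes look more powerful than countable ones, because their convergence need not follow from any countable list of strong laws (Example 1). For i.i.d. data we show that they nevertheless cover no additional problem. The introductory example of [9], weak convergence on the line together with convergence of the first absolute moment, is universal once the observation is recoded by a function depending on the problem (Theorem 2).

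For i.i.d. data on their canonical space, this removes the asymptotic measurability assumptions of [9, Theorems 3 and 4]. It also transfers consistency to all stationary ergodic data with the same marginal, and gives an exponential rate when the functions in $\mathcal F$ are bounded (Theorem 3). For expectations of nonnegative losses we identify exactly the problems covered (Theorem 4). Some consistent ones are left out (Theorem 5).

The closest earlier work concerns uniformity classes. Stute [14] and Topsøe [16] characterized the classes on which setwise convergence of measures is uniform; see van Handel [18, Section 4.1] for the formulation by nets and finite bracketing. Those results do not apply to the hypothesis of [9]. It concerns sequences only, and no sequence of empirical measures converges setwise to a nonatomic law. Our main step, Theorem 1, supplies the passage from nets to sequences.

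Krätschmer, Schied and Zähle [7] relate robustness of general functionals to continuity with respect to a prescribed sequence of gauge functions. Here countability is a conclusion. Talagrand [15, Theorem 22] showed that almost sure convergence in the Glivenko–Cantelli problem implies outer almost sure convergence. Exponential bounds for stochastic programs, such as [6], rest on structural assumptions about the integrand. Theorems 2 and 3 need no integrand.

Throughout, $\mu_0$ is a Borel probability on a separable metric space $\mathcal Y$. We write $\nu f=\int f\,\mathrm d\nu$. The set of all empirical measures $\mathcal E_n(y_1,\dots,y_n)=\frac1n\sum_{i\le n}\delta_{y_i}$ is denoted by $\mathcal P_{\rm emp}$. A *test function* is a $\mu_0$-integrable Borel map $\mathcal Y\to(-\infty,+\infty]$; the value $+\infty$ is thus allowed on a null set.

**Definition 1.** Let $\mathcal F$ be a class of test functions. A sequence $\nu_k\in\mathcal P_{\rm emp}$ converges *$\mathcal F$-weakly* to $\mu_0$ if $\nu_kf\to\mu_0f$ for every $f\in\mathcal F$ and every bounded continuous $f$.

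The class is *admissible* for a probability $\Lambda$ on $\mathcal Y^{\mathbb N}$ if there is a measurable $\Omega_0\subset\mathcal Y^{\mathbb N}$ with $\Lambda(\Omega_0)=1$ on which $\mathcal E_n(y_1,\dots,y_n)\to\mu_0$ $\mathcal F$-weakly.

For a test function $T\ge0$ put
$$W_T(\nu)=\int_0^\infty|\nu(T>r)-\mu_0(T>r)|\,\mathrm dr .$$
This is the Wasserstein distance between the laws of $T$ under $\nu$ and $\mu_0$. It is infinite if $\nu(T=+\infty)>0$.

## 2. GENERAL RESULT

Let $(\mathcal X,\mathsf d)$ be a metric space and let $\mathsf f:\mathcal X\times(\mathcal P_{\rm emp}\cup\{\mu_0\})\to[-\infty,+\infty]$ be any map. Write
$$\varphi(\nu)=\inf_{x\in\mathcal X}\mathsf f(x\,|\,\nu),\qquad \varphi_0=\varphi(\mu_0),\qquad \Psi(\nu;\varepsilon)=\{x:\mathsf f(x\,|\,\nu)\le\varphi(\nu)+\varepsilon\}.$$

**Assumption B1.** All values $\varphi(\nu)$ are finite. A compact set $\mathsf K\subset\mathcal X$ and a number $\bar\varepsilon\ge0$ are fixed.

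**Definition 2.** A sequence $\nu_k\in\mathcal P_{\rm emp}$ is *regular* if the following hold.

(S1) There are $\tilde\theta_k$ converging to a point of $\Psi(\mu_0;0)$ with $\limsup_k\mathsf f(\tilde\theta_k\,|\,\nu_k)\le\varphi_0$.

(S2) $\liminf_k\mathsf f(\theta_k\,|\,\nu_k)\ge\mathsf f(\theta\,|\,\mu_0)$ whenever $\theta_k\to\theta\in\mathsf K$.

(S3) $\liminf_k\inf_{x\notin O}\mathsf f(x\,|\,\nu_k)>\varphi_0+\bar\varepsilon$ for every open $O\supset\mathsf K$.

A class $\mathcal F$ *certifies* the problem if every sequence in $\mathcal P_{\rm emp}$ converging $\mathcal F$-weakly to $\mu_0$ is regular.

Certification is the content of Assumptions A9 and A10 in [9]. The remaining assumptions concern the data. A *string* is a finite, possibly empty, sequence $s$ of points of $\mathcal Y$. Its length is $|s|$, and juxtaposition denotes concatenation.

**Assumption B2.** Under $\Lambda$, the next observation given the past $s$ has law $q(y\,|\,s)\mu_0(\mathrm dy)$, where the probability densities $q$ are jointly measurable. Moreover, $\Lambda$-almost surely,
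$$\frac1n\sum_{i=1}^nq(\bullet\,|\,y_1\dots y_{i-1})\to1\quad\text{in }L^1(\mu_0).\tag{1}$$

**Assumption B3.** The class $\mathcal F$ is admissible for $\Lambda$.

**Assumption B4.** One of the following holds:

(a) each $f\in\mathcal F$ is bounded, with no common bound required;

(b) $1/C\le q\le C$ for a constant $C$.

For i.i.d. data $q=1$, so B2 and B4(b) hold for every $\mathcal F$. Assumption B2 also covers stationary ergodic Markov chains having a transition density with respect to the invariant law $\mu_0$, by the Banach-space-valued ergodic theorem [8, Section 4.2].

Let $\mathcal T$ denote the bounded Borel functions in case (a), and all test functions in case (b). If both cases hold, we use (a).

**Definition 3.** The measure $\mu_0$ *adheres* to $A\subset\mathcal P_{\rm emp}$ if for all $h_1,\dots,h_m\in\mathcal T$ and $\eta>0$ there is $\nu\in A$ with $\max_j|\nu h_j-\mu_0h_j|<\eta$.

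We shall select $\mathcal F$-weakly convergent sequences from such sets. The selected measures will be so close to $\mu_0$ that a path in $\Omega_0$ can be assembled from their atoms, and the strong laws along that path will force convergence.

Lemmas 1–4 assume B2–B4. We shrink $\Omega_0$ so that (1) holds everywhere on it.

**Lemma 1.** There are decreasing measurable sets $R_n\subset\mathcal Y^{\mathbb N}$, with $R_n$ depending only on the first $n$ coordinates, such that $R=\bigcap_nR_n$ satisfies $R\subset\Omega_0$ and $\Lambda(R)\ge1/2$.

*Proof.* By Carathéodory's construction, the complement of $\Omega_0$ is covered by countably many measurable cylinders of total measure at most $1/2$. Obtain $R_n$ by removing from $\mathcal Y^{\mathbb N}$ those cylinders which depend only on the first $n$ coordinates. □

Let $\Lambda_s$ be the law of the process that starts with the string $s$ and continues according to $q$. By the Ionescu Tulcea theorem, $u(s)=\Lambda_s(R)$ is measurable, and
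$$u(\emptyset)\ge\tfrac12,\qquad u(s)=\int u(sy)\,q(y\,|\,s)\,\mu_0(\mathrm dy),\qquad u(y_1\dots y_n)\le\mathbb I_{R_n}(y_1,y_2,\dots).\tag{2}$$
In case (b), for $|s|=m<n$, define
$$v_{s,n}(y)=\int u(swy)\,\mu_0^{\otimes(n-m-1)}(\mathrm dw),\qquad B_{s,n}=\{v_{s,n}=0\},\qquad G_s=m+1+\sum_{n>m}\mathbb I_{B_{s,n}} .$$
For $n=m+1$ this means $v_{s,n}(y)=u(sy)$.

**Lemma 2.** In case (b), $u(s)>0$ implies $\mu_0G_s<\infty$.

*Proof.* For $n>m=|s|$,
$$\Lambda_s(R\cap\{y_n\in B_{s,n}\})\le C^{n-m}\int_{B_{s,n}}v_{s,n}\,\mathrm d\mu_0=0 .$$
Given any past, the event $y_n\in B_{s,n}$ has probability at least $\mu_0(B_{s,n})/C$. Hence
$$0<u(s)\le\Lambda_s(y_n\notin B_{s,n}\text{ for all }n>m)\le\prod_{n>m}\bigl(1-\mu_0(B_{s,n})/C\bigr),$$
so $\sum_n\mu_0(B_{s,n})<\infty$. □

For a countable $D\subset\mathcal Y$, let $\mathcal A(D)$ be the countable algebra generated by the sets
$$\{y:q(y\,|\,s)>r\},\qquad\{y:u(sy)>r\},$$
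where $r\in\mathbb Q$ and $s$ is a string over $D$. In case (b) we add the generators
$$\{w\in\mathcal Y:v_{sw,n}(y)>0\},\qquad y\in D,\quad n>|s|+1 .$$
A sequence $\nu_k\in\mathcal P_{\rm emp}$ is called *$D$-generic* if $\nu_k(D)=1$ for all $k$ and $\nu_k(E)\to\mu_0(E)$ for all $E\in\mathcal A(D)$.

**Lemma 3.** In case (b), suppose that a $D$-generic sequence exists. Then for every $f\in\mathcal F$ there is a string $s$ over $D$ such that $u(s)>0$ and $|f|\le G_s$ on $D$.

*Proof.* Note that $D$ meets every set of $\mathcal A(D)$ of positive measure. Suppose the assertion fails for $f$, and let $s$ be a string over $D$ of length $m$ with $u(s)>0$.

There is $y\in D$ with $|f(y)|>G_s(y)$. In particular, $G_s(y)$ is a finite integer. Exactly $G_s(y)-m-1$ indices $n$ satisfy $y\in B_{s,n}$. Therefore some $n$ satisfies
$$m<n\le G_s(y)<|f(y)|,\qquad v_{s,n}(y)>0 .$$
If $n>m+1$, then $v_{s,n}(y)=\int v_{sw,n}(y)\mu_0(\mathrm dw)$, so $v_{sw,n}(y)>0$ for some $w\in D$. Repeating this step, we extend $s$ to a string $s'$ over $D$ of length $n-1$ with $u(s'y)>0$.

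Start with the empty string and iterate the extension $s\mapsto s'y$. By (2), the resulting path lies in $R$, and it has $|f(y_n)|>n$ infinitely often. This is impossible, because the averages of $f$ converge to a finite limit on $R$. □

**Lemma 4.** Let $(\nu_k)$ be $D$-generic, let $f$ be any bounded Borel function, and let $a$ be a cluster point of $(\nu_kf)$. There is a probability $Q$ on $D^{\mathbb N}$ such that $Q(R)\ge1/4$ and
$$\frac1n\sum_{i=1}^nf(y_i)\to a\qquad Q\text{-almost surely on }R.$$
In case (b), the $Q$-law of $y_n$ is at most $2C\nu_{k_n}$, for some $k_1<k_2<\cdots$.

*Proof.*

1. Pass to a subsequence along which $\nu_kf\to a$ and $\nu_k(f\mathbb I_E)$ converges for every $E\in\mathcal A(D)$. For an $\mathcal A(D)$-simple function $h$,
$$\bigl|\lim_k\nu_k(fh)\bigr|\le\|f\|_\infty\,\mu_0|h| .$$
By the Hahn–Banach theorem and $L^1$–$L^\infty$ duality, there is a bounded Borel $g$ such that
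$$\nu_kh\to\mu_0h,\qquad\nu_k(fh)\to\mu_0(gh)\tag{3}$$
for all these $h$. In particular $\mu_0g=a$. Both relations extend to uniform limits of such $h$. For a string $s$ over $D$ and $M\in\mathbb N$, these limits include $q_{s,M}=\min\{q(\bullet\,|\,s),M\}$ and $q_{s,M}\,u(s\bullet)$.

2. For large $k$, define the probability
$$\pi_s(\mathrm dy)=\frac{q_{s,M}(y)\,\nu_k(\mathrm dy)}{\nu_kq_{s,M}} .$$
Let first $k\to\infty$ and then $M\to\infty$. By (2) and (3), the denominator tends to $1$, the integral $\pi_su(s\bullet)$ tends to $u(s)$, and $\pi_sf$ tends to $\mu_0(g\,q(\bullet\,|\,s))$.

3. Suppose $k_1,\dots,k_{n-1}$ are chosen. There are only finitely many strings $s\in\prod_{i<n}\operatorname{supp}\nu_{k_i}$. We can therefore choose $M$, and then $k=k_n>k_{n-1}$, so that for all of them
$$\nu_{k_n}q_{s,M}\ge\tfrac12,\qquad\pi_su(s\bullet)\ge u(s)-2^{-n-2},\qquad|\pi_sf-\mu_0(g\,q(\bullet\,|\,s))|\le\tfrac1n .\tag{4}$$
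Let $Q$ have the transition probabilities $\pi_s$. In case (b), $\pi_s\le2C\nu_{k_n}$. By (2) and (4),
$$Q(R_n)\ge\mathsf E_Q\,u(y_1\dots y_n)\ge\tfrac12-\sum_{i\ge1}2^{-i-2}=\tfrac14 .$$
Hence $Q(R)\ge1/4$.

4. The strong law for bounded martingale differences and (4) give, $Q$-almost surely,
$$\frac1n\sum_{i=1}^nf(y_i)-\mu_0\Bigl(g\cdot\frac1n\sum_{i=1}^nq(\bullet\,|\,y_1\dots y_{i-1})\Bigr)\to0 .$$
On $R$, the second term tends to $\mu_0g=a$ by (1). □

**Theorem 1.** Let Assumptions B2–B4 hold. If $\mu_0$ adheres to each of the sets $A_1,A_2,\ldots\subset\mathcal P_{\rm emp}$, then there are $\nu_k\in A_k$ converging $\mathcal F$-weakly to $\mu_0$.

*Proof.*

1. For a countable $D$, let $\mathcal H(D)$ consist of the indicators of the sets in $\mathcal A(D)$. In case (b) add the functions $(G_s-M)_+$, where $M\in\mathbb N$ and $s$ is a string over $D$ with $u(s)>0$. By Lemma 2, $\mathcal H(D)$ is a countable subset of $\mathcal T$.

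   Proceed inductively. Put $D_k=\bigcup_{j<k}\operatorname{supp}\nu_j$ and enumerate $\mathcal H(D_k)$. Choose $\nu_k\in A_k$ with $|\nu_kh-\mu_0h|<1/k$ for the first $k$ members of each of $\mathcal H(D_1),\dots,\mathcal H(D_k)$.

   Let $D=\bigcup_kD_k$. Every member of $\mathcal H(D)$ involves finitely many points of $D$, so it lies in some $\mathcal H(D_k)$. Thus $\nu_kh\to\mu_0h$ for all $h\in\mathcal H(D)$, and the sequence is $D$-generic.

2. Let $f\in\mathcal F$ be bounded. Its averages tend to $\mu_0f$ everywhere on $R$. By Lemma 4, $\mu_0f$ is the only cluster point of $(\nu_kf)$. This settles case (a).

3. In case (b), take $f\in\mathcal F$ and let $G=G_s$ be given by Lemma 3. After discarding finitely many terms we have $\nu_kG<\infty$. Let $f_M$ be $f$ truncated at $\pm M$. Then $|f-f_M|\le(G-M)_+$ on $D$, and
$$\nu_k(G-M)_+\to r_M:=\mu_0(G-M)_+ .$$
Apply Lemma 4 to $f_M$ and a cluster point $a$ of $(\nu_kf_M)$. Then, $Q$-almost surely on $R$,
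$$|\mu_0f-a|\le\liminf_n\frac1n\sum_{i=1}^n(G-M)_+(y_i).$$
Fatou's lemma gives $\frac14|\mu_0f-a|\le2Cr_M$. Consequently,
$$\limsup_k|\nu_kf-\mu_0f|\le(8C+1)\,r_M ,$$
and $r_M\to0$ as $M\to\infty$. □

In step 1, each neighbourhood is chosen in response to the earlier points. This is the device of Gruenhage's neighbourhood game [4]. We next code countably many test functions by one.

**Lemma 5.** Given test functions $h_1,h_2,\dots$, there is a test function $T\ge0$ such that $W_T(\nu_k)\to0$ implies $\nu_kh_j\to\mu_0h_j$ for all $j$. If each $h_j$ is bounded, we can take $T\le1/2$.

*Proof.* Enumerate the sets $\{h_j>r\}$, $j\in\mathbb N$, $r\in\mathbb Q$, as $E_1,E_2,\dots$. With $c_j=2^j(1+\mu_0|h_j|)$, put
$$T=\Bigl\lceil\sum_j|h_j|/c_j\Bigr\rceil+\sum_i3^{-i}\,\mathbb I_{E_i}.$$
If all $h_j$ are bounded, omit the first term.

Finite values of $T$ on $E_i$ and on its complement are at least $3^{-i}/2$ apart. So $\mathbb I_{E_i}$ is a Lipschitz function of $T$ on $\{T<\infty\}$. For Lipschitz $\psi$ and $W_T(\nu)<\infty$, integration by parts gives
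$$|\nu(\psi\circ T)-\mu_0(\psi\circ T)|\le\operatorname{Lip}(\psi)\,W_T(\nu).$$
Hence $W_T(\nu_k)\to0$ implies $\nu_k(E_i)\to\mu_0(E_i)$ for all $i$. By uniform approximation, the integrals of every truncation of $h_j$ converge. In the unbounded case, truncation at $\pm c_jM$ changes $h_j$ by at most $c_j(T-M)_+$. The $\nu_k$-integral of this bound tends to $c_j\mu_0(T-M)_+$, which vanishes as $M\to\infty$. □

**Theorem 2.** Let Assumptions B1–B4 hold and let $\mathcal F$ certify the problem. Then there is a test function $T\ge0$, with $T\le1/2$ in case (a), such that every sequence $\nu_k\in\mathcal P_{\rm emp}$ with $W_T(\nu_k)\to0$ is regular.

Conversely, if such a $T$ exists, then $\mathcal F_T=\{T\}\cup\{\psi\circ T:\psi\in C[0,+\infty]\}$ certifies the problem. This class is admissible for every stationary ergodic law with marginal $\mu_0$.

*Proof.* Call $A\subset\mathcal P_{\rm emp}$ *remote* if $\mu_0$ does not adhere to it. We construct countably many remote sets such that a sequence which eventually avoids each of them is regular.

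1. *Condition* (S3). Let $O_j=\{x:\mathsf d(x,\mathsf K)<1/j\}$. Every open neighbourhood of $\mathsf K$ contains some $O_j$. For each $j$, one of the sets
$$\Bigl\{\nu:\inf_{x\notin O_j}\mathsf f(x\,|\,\nu)<\varphi_0+\bar\varepsilon+1/k\Bigr\},\qquad k\in\mathbb N,\tag{5}$$
is remote. Otherwise Theorem 1 gives an $\mathcal F$-weakly convergent sequence violating (S3). Keep one remote set (5) for each $j$. Eventually avoiding each of them implies (S3).

2. *Condition* (S2). Let $\mathcal U$ consist of the open balls of $\mathcal X$ with rational radii and centres in a countable dense subset of $\mathsf K$. Keep all remote sets among
$$A(U,c)=\Bigl\{\nu:\inf_{x\in U}\mathsf f(x\,|\,\nu)<c\Bigr\},\qquad U\in\mathcal U,\ c\in\mathbb Q.\tag{6}$$
Let $\theta\in\mathsf K$ and let $c<\mathsf f(\theta\,|\,\mu_0)$ be rational. Then $A(U,c)$ is remote for some $U\ni\theta$. Otherwise take balls $U_k\ni\theta$ with radii tending to zero. Theorem 1 gives an $\mathcal F$-weakly convergent sequence and points $\theta_k\in U_k$ with $\mathsf f(\theta_k\,|\,\nu_k)<c$, contrary to (S2). Thus eventually avoiding each remote set (6) implies (S2).

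3. *Condition* (S1). For $\theta\in\mathsf K$ put
$$A_{\theta,j}=\Bigl\{\nu:\inf_{\mathsf d(x,\theta)<1/j}\mathsf f(x\,|\,\nu)>\varphi_0+1/j\Bigr\}.$$
Suppose that for every $\theta\in\mathsf K$ some $A_{\theta,j(\theta)}$ is not remote. Finitely many of the corresponding balls cover $\mathsf K$. By Theorem 1, some $\mathcal F$-weakly convergent sequence visits each of the corresponding sets infinitely often. The limit of its points $\tilde\theta_k$ from (S1) lies in $\mathsf K$ by (S3), hence in one of the balls. This forces $\limsup_k\mathsf f(\tilde\theta_k\,|\,\nu_k)>\varphi_0$, a contradiction.

   So there is $\theta^*\in\mathsf K$ for which all $A_{\theta^*,j}$ are remote, and we keep these sets. If a sequence eventually avoids each of them, a diagonal choice gives $\tilde\theta_k\to\theta^*$ with $\limsup_k\mathsf f(\tilde\theta_k\,|\,\nu_k)\le\varphi_0$. If it also satisfies (S2), then $\theta^*\in\Psi(\mu_0;0)$, and (S1) follows.

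4. Each remote set is witnessed by finitely many functions of $\mathcal T$. Convergence of their integrals forces a sequence to avoid the set eventually. Lemma 5, applied to the witnesses of all the sets kept, gives $T$.

The converse follows from Lemma 6 in the Appendix. □

**Theorem 3.** Let Assumptions B1–B4 hold and let $\mathcal F$ certify the problem. Put $S=\Psi(\mu_0;\bar\varepsilon)\cap\mathsf K$. Let $Z_1,Z_2,\dots$ be a stationary ergodic sequence with marginal $\mu_0$ on any probability space. Let $\varepsilon_t>0$ satisfy $\limsup_t\varepsilon_t\le\bar\varepsilon$, and let $\hat\theta_t\in\Psi(\mathcal E_t(Z_1,\dots,Z_t);\varepsilon_t)$ be arbitrary maps. Then
$$\mathsf d(\hat\theta_t,S)\to0\quad\text{outer almost surely.}$$
If each $f\in\mathcal F$ is bounded and the $Z_i$ are i.i.d., then for every $\delta>0$ there is $c>0$ such that, for all large $t$,
$$\mathsf{prob}^*\bigl(\mathsf d(\hat\theta_t,S)\ge\delta\bigr)\le2e^{-ct}.$$

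*Proof.* Take $T$ from Theorem 2. We claim that for every $\delta>0$ there is $\eta>0$ such that, for $\nu\in\mathcal P_{\rm emp}$,
$$W_T(\nu)<\eta,\quad\theta\in\Psi(\nu;\bar\varepsilon+\eta)\quad\Longrightarrow\quad\mathsf d(\theta,S)<\delta.\tag{7}$$
Otherwise there are counterexamples $(\nu_k,\theta_k)$ for $\eta=1/k$, and $(\nu_k)$ is regular. We argue as in [9, Theorem 1]. By (S1), $\limsup_k\mathsf f(\theta_k\,|\,\nu_k)\le\varphi_0+\bar\varepsilon$. By (S3), a subsequence of $(\theta_k)$ converges to a point of $\mathsf K$. By (S2) that point lies in $S$, a contradiction.

The variables $W_T(\mathcal E_t(Z_1,\dots,Z_t))$ are measurable, and they tend to zero almost surely by Lemma 6. Hence (7) gives the first assertion. In the bounded case $T\le1/2$, and the Dvoretzky–Kiefer–Wolfowitz inequality [10] gives
$$\mathsf{prob}\bigl(W_T(\mathcal E_t(Z_1,\dots,Z_t))\ge\eta\bigr)\le2e^{-8t\eta^2}.\qquad\square$$

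The class $\mathcal F$ need not be admissible for the sequence $(Z_i)$. Some restriction on $\mathcal F$ is needed for the exponential bound, as the sample mean of Pareto observations shows.

The first example below shows that Theorem 2 is not a separability statement about $\mathcal F$. It is a variant of the orbit example in [1, Section 1.2]. The second shows that B2 cannot be replaced by ergodicity, or even by 1-dependence.

**Example 1.** Let $\mu_0$ be uniform on $[-1/2,1/2)$ and let $\mathcal F$ consist of the indicators of the cosets of $\mathbb Q$. This class is admissible for i.i.d. data, since almost surely no two observations share a coset.

Given countably many test functions, Lemma 7 yields a point $w$ and a subsequence of the grids $\gamma_{k,w}$ along which all their integrals converge to the $\mu_0$-integrals. The grids also converge weakly. They all give mass one to $w+\mathbb Q$, so they do not converge $\mathcal F$-weakly.

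**Example 2.** Let $\mu_0$ be uniform on $[0,1]^2$ and let $y_i=(U_i,U_{i+1})$, with $U_i$ i.i.d. uniform. Let $\mathcal F$ consist of the functions $(a,b)\mapsto\mathbb I_E(a)-\mathbb I_E(b)$, $E$ Borel. It is admissible, by telescoping and the ergodic theorem. Let $A$ be the set of empirical measures whose two marginals have disjoint supports.

Suppose that $\nu_k\in A$ converge weakly to $\mu_0$, and denote their marginals by $\alpha_k,\alpha_k'$. Since $\mu_0$ has nonatomic marginals, we can pass to a subsequence with $(\alpha_k+\alpha_k')(D_k)\to0$, where $D_k$ is the union of the supports of the earlier marginals in that subsequence. For $E=\bigcup_k(\operatorname{supp}\alpha_k\setminus D_k)$ we get
$$\alpha_k(E)\to1,\qquad\alpha_k'(E)\le\alpha_k'(D_k)\to0 .$$
Thus every sequence converging $\mathcal F$-weakly to $\mu_0$ eventually avoids $A$.

Consequently $\mathcal F$ certifies the problem with $\mathcal X=\mathsf K=\{0,1\}$, $\bar\varepsilon=0$, $\mathsf f(0\,|\,\nu)=\mathbb I_A(\nu)$ and $\mathsf f(1\,|\,\nu)=1/2$. Its true solution is $0$. However, empirical measures of i.i.d. samples from $\mu_0$ lie in $A$ almost surely and give the solution $1$.

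## 3. LINEAR REGRESSION

In this section the data are i.i.d., and admissibility refers to $\mu_0^{\otimes\mathbb N}$. The regression objective of [9] has the form
$$\mathsf f(\theta\,|\,\nu)=\nu g_\theta,\qquad g_\theta:\mathcal Y\to[0,+\infty)\ \text{Borel}.\tag{8}$$
We first treat all objectives (8), with no regularity in $\theta$. The following is the covering condition behind Wald's consistency proof [19]; see Dudley [2].

**Definition 4.** A set $X\subset\mathcal X$ is *minorized above $c$* if there are finitely many bounded Borel functions $l_j$ with $\mu_0l_j>c$ such that each $g_\theta$, $\theta\in X$, dominates one of them everywhere.

**Theorem 4.** Let Assumption B1 hold for an objective (8). Some admissible class certifies the problem if and only if the following hold.

1. The infimum $\varphi_0$ is attained.
2. For every $\theta\in\mathsf K$ and $c<\mu_0g_\theta$, some neighbourhood of $\theta$ is minorized above $c$.
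3. For every open $O\supset\mathsf K$, the set $\mathcal X\setminus O$ is minorized above $\varphi_0+\bar\varepsilon$.

*Proof.* Assume conditions 1–3 and let $\theta^*$ be a minimizer. Form a countable class from $g_{\theta^*}$, minorants for each $\mathcal X\setminus O_j$, and minorants for each pair $(U,c)\in\mathcal U\times\mathbb Q$ such that $U$ is minorized above $c$. It is admissible by the strong law and Varadarajan's theorem [3, Theorem 11.4.1]. The minorants give (S2) and (S3), and the constant sequence $\theta^*$ gives (S1).

Conversely, let an admissible class certify the problem. Condition 1 follows from (S1). In view of the remote sets (5) and (6), it remains to prove the following: if
$$\Bigl\{\nu:\inf_{\theta\in X}\nu g_\theta<c'\Bigr\}$$
is remote and $c<c'$, then $X$ is minorized above $c$. We use a one-sided form of the partition argument in [14, 18]. For $c<0$ the zero function is a minorant, so let $c\ge0$.

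Let $h_1,\dots,h_m$ and $\eta$ witness remoteness. Choose $N$ so large that $E=\{\max_j|h_j|\le N\}$ and $p=\mu_0(E)$ satisfy
$$pc'>c,\qquad|p^{-1}\mu_0(h_j\mathbb I_E)-\mu_0h_j|<\eta/3\quad\text{for all }j.$$
Partition $E$ into nonempty Borel sets $E_1,\dots,E_r$ on which every $h_j$ oscillates by less than $\eta/3$.

Take $y_i\in E_i$ and rational probability weights $w_i$ close enough to $\mu_0(E_i)/p$. Then $\sum_iw_i\delta_{y_i}$ is an empirical measure outside the remote set, so $\sum_iw_ig_\theta(y_i)\ge c'$ for $\theta\in X$. Letting $w_i\to\mu_0(E_i)/p$ and then taking infima gives
$$\sum_i\mu_0(E_i)\inf_{E_i}g_\theta\ge pc'\qquad(\theta\in X).$$
The set $\{a\in[0,+\infty]^r:\sum_i\mu_0(E_i)a_i\ge pc'\}$ is compact. It is covered by the open sets $\{a:a_i>b_i\text{ for all }i\}$, where $b\in\mathbb R^r$ and $\sum_i\mu_0(E_i)b_i>c$. A finite subcover provides the minorants $\sum_ib_i\mathbb I_{E_i}$. □

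Now consider regression on a constant,
$$Y_i=\beta_0+\mathrm e_i,\qquad\mathsf f(\beta\,|\,\nu)=\int\rho(y-\beta)\,\nu(\mathrm dy),\qquad\beta\in\mathbb R,$$
with i.i.d. errors uniform on $I=[-1/2,1/2)$. Let $\|z\|$ be the distance from $z$ to $\mathbb Z$, let $\chi(z)=\min\{1,(2-|z|)_+\}$, and put
$$\rho(z)=\min\{z^2,1\}-\sum_{k\ge1}\chi(|z|-4k)\,\bigl(1-4^{k+2}\|kz\|\bigr)_+ .\tag{9}$$
The $k$-th summand vanishes outside the intervals $\pm(4k-2,4k+2)$, and all these intervals are disjoint. Hence $\rho$ is even and continuous, with values in $[0,1]$. The balance condition R7 of [9] fails for this loss, and no choice of $\mathcal F$ can take its place.

**Theorem 5.** In this model, with the loss (9) and $\varepsilon_t\to0$, the parameter $\beta_0$ is the unique minimizer of $\mathsf f(\bullet\,|\,\mu_0)$, and every sequence of $\varepsilon_t$-M-estimators converges to it outer almost surely. Nevertheless, no admissible class certifies the problem, for any compact $\mathsf K$.

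*Proof.* We may take $\beta_0=0$.

1. Let
$$V=\{(y,z):\|k(y-z)\|<2\cdot4^{-k-2}\text{ for some }k\ge1\}.$$
Then $(\mu_0\otimes\mu_0)(V)\le\sum_k4^{-k-1}=1/12$.

   Let $\nu$ be a probability on $I$ with $(\nu\otimes\nu)(V)\le1/9$, and let $|\beta|\ge3/2$. The interval $I-\beta$ misses $(-1,1)$ and meets at most two of the intervals $J=\pm(4k-2,4k+2)$. For each such $J$, the set
$$N_J=\{y\in I:y-\beta\in J,\ \rho(y-\beta)<1\}$$
satisfies $N_J\times N_J\subset V$. Therefore $\nu(N_J)\le1/3$, and
$$\mathsf f(\beta\,|\,\nu)\ge1/3\qquad\text{for all }|\beta|\ge3/2.\tag{10}$$
This applies to $\mu_0$. By the strong law for U-statistics [13, Section 5.4], it almost surely applies to $\mathcal E_t(Y_1,\dots,Y_t)$ for all large $t$.

2. For $|\beta|\le3/2$ and $y\in I$, the loss equals $\min\{(y-\beta)^2,1\}$, which is Lipschitz in $\beta$ uniformly in $y$. So the empirical objectives converge uniformly on $[-3/2,3/2]$, almost surely. Their limit is even and strictly increasing in $|\beta|$, with value $1/12$ at zero. Together with (10), this gives uniqueness and consistency. The statistic in step 1 and the uniform error in step 2 are measurable, so the convergence is outer almost sure.

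3. Let $A_n=\{\gamma_{k,w}:k\ge n,\ w\in I\}$, with the grids of Lemma 7. By that lemma, $\mu_0$ adheres to every $A_n$. For an atom $y$ of $\gamma_{k,w}$ we have $y-(w-4k)=4k+j/k$ with an integer $|j|<k$, and $\rho$ vanishes at this point. Thus
$$\mathsf f(w-4k\,|\,\gamma_{k,w})=0 .$$
For any admissible $\mathcal F$, Theorem 1 gives an $\mathcal F$-weakly convergent sequence $\nu_n\in A_n$. Its objectives vanish at points tending to $-\infty$, so (S3) fails for every compact $\mathsf K$. □

## APPENDIX

Nonnegative maps $X_t$ tend to zero *outer almost surely* if their minimal measurable majorants tend to zero almost surely [17, Section 1.9]. We have used the following immediate criterion. It suffices that, for every $\delta>0$, there are measurable sets $\Omega_t\subset\{X_t\le\delta\}$ such that almost every point lies in all but finitely many $\Omega_t$.

The next two lemmas are standard. The second goes back to Jessen [5]; see also Rudin [12].

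**Lemma 6.** Let $T\ge0$ be a test function. Then $\mathcal F_T$ is admissible for every stationary ergodic law with marginal $\mu_0$, and $\mathcal F_T$-weak convergence of $\nu_k$ to $\mu_0$ implies $W_T(\nu_k)\to0$.

*Proof.* Weak convergence on each of the separable spaces $\mathcal Y$ and $[0,+\infty]$ is determined by countably many bounded continuous functions [11, Section II.6]. Birkhoff's theorem, applied to these and to $T$, gives admissibility.

Under $\mathcal F_T$-weak convergence, $\nu_k(T>r)\to\mu_0(T>r)$ for almost every $r$. The integrals of these functions over $r>0$ are $\nu_kT$ and $\mu_0T$, and $\nu_kT\to\mu_0T$. Scheffé's lemma completes the proof. □

**Lemma 7.** Let $\mu_0$ be uniform on $I=[-1/2,1/2)$. For $w\in I$, let $\gamma_{k,w}$ be uniform on the $k$ points of $(w+k^{-1}\mathbb Z)\cap I$. For every test function $h$,
$$\int_I|\gamma_{k,w}h-\mu_0h|\,\mathrm dw\to0\qquad(k\to\infty).$$

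*Proof.* The assertion holds for uniformly continuous $h$. It extends by density in $L^1(\mu_0)$, because $\int_I\gamma_{k,w}|h|\,\mathrm dw=\mu_0|h|$. □
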